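# Certifying Every Recommender Before Deployment: An Optimal Pilot for Fairness in Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender learns from a graph that its own recommendations build, so its fairness is usually measured only after deployment. We show that fairness can be certified beforehand, for all recommenders at once, from a pilot whose size does not depend on the size of the network. The population is an arbitrary table of potential outcomes. A recommender is any adaptive algorithm that obtains at most $D$ binary answers about each user. The pilot samples $\tilde O(2^D/\gamma^4)$ users and observes all dyads among them. For every recommender and every failure criterion, it yields a number that lies, up to exponentially small error, between the probability of failure in deployment and the probability that a $\gamma$ fraction of users could force failure. We assume no mixing, no locality or smoothness of the recommender, and no complexity bound on the policy class. The same pilot finds a recommender that matches the fairness-constrained utility of the best manipulation-resistant recommender designed with full knowledge of the population. For constant $\gamma$, the cost of $\tilde O(4^D)$ observations is optimal up to factors polynomial in $D$, even for auditing one recommender. We also show that pilots giving each user few exposures are far more expensive, and that uniform exploration can fail however many users it covers.

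## 1. Introduction

A link recommender chooses whom to show to whom. Accepted suggestions become edges, and later suggestions are computed from those edges. A system that looks fair on exploration logs may therefore become unfair once it runs. Li and Zou (2026) ask for fairness guarantees that are *deployment-stable*. Their framework, COPF, estimates counterfactual group gaps on a rolling window and steers exposure when the gaps drift. Its certificates assume temporal mixing and bounded local interference, and they describe a window that has already happened.

This leaves the question that a platform or regulator faces first. Can one know, before switching a recommender on, whether the graph it builds will be fair?

The obstacle is that deployment is a single run of an algorithm that reacts to the whole network. The algorithm can discover niches, close cycles, and retrain on everything it has seen. Running it on a small sample tests a different system. Choosing a good recommender is harder still, because the evaluation must then hold for all candidate algorithms together.

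We show that one simple experiment suffices: sample a *panel* of users and show each of them all the others. The relevant parameter is the *load* $D$, the number of binary answers that the deployed system obtains about each user. We prove three results.

1. **Certification (Theorem 4.4).** A panel of about $2^D$ users gives sound certificates for all recommenders of load $D$, on a network of any size. The certificate is small whenever no small coalition of users can cause failure.
2. **Control (Corollary 4.6).** Optimizing against the certificate attains the best fairness-constrained utility of any recommender that withstands such coalitions.
3. **Optimality (Theorem 4.8).** Both the total cost, about $4^D$, and the number of exposures per panel member, about $2^D$, are optimal up to factors polynomial in $D$.

## 2. Related Work

**Performative prediction and online auditing.** Deployment changes the distribution on which a predictor is judged (Perdomo et al., 2020), and this can undo fairness (Mishler and Dalmasso, 2022). D'Amour et al. (2020) and Perez et al. (2026) study such feedback in specified dynamical models. Dwork et al. (2024) obtain outcome-indistinguishable link predictions on arbitrary evolving graphs. Like COPF, their guarantees concern the realized trajectory. Ours concern the trajectories of recommenders that have never been run.

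**Off-policy evaluation.** Replay evaluates adaptive algorithms from randomized logs that are longer than the run being evaluated (Li et al., 2011). Trajectory trees support many policies at once, at a cost that grows with the horizon and the complexity of the policy class (Kearns et al., 1999). General history-dependent policies face hardness results (Zhang and Jiang, 2025). Here the horizon is of order $nD$ for $n$ users and the policy class is restricted only by load, yet the cost is independent of $n$.

**Sampling graphs.** Random induced subgraphs are the canonical experiment in graph property testing (Goldreich and Trevisan, 2003). Our simulator is the empirical-graphon bootstrap of Green and Shalizi (2022), who analyze it for motif densities. The standard sampling lemma gives cut-distance error $O(1/\sqrt{\log m})$ from $m$ vertices (Borgs et al., 2008). Resolving niches of mass $2^{-D}$ by that route takes a sample doubly exponential in $D$, and the counting lemma then controls only patterns of bounded size. We control adaptively chosen patterns spanning all $n$ vertices with a singly exponential sample.

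**Techniques.** The proof uses Lindeberg replacement (Chatterjee, 2006) and Maurey's sampling argument (Pisier, 1981). Sparse approximation of logarithms of mixtures appears in Li and Barron (1999). Our score is related to robustness certification by random ablation (Levine and Feizi, 2020). The step that connects these tools is Lemma 4.2.

## 3. Problem Setup

There are $n$ individuals and a finite set $\mathcal C$ of contexts. Each context $c$ has an arity $\kappa_c\le\kappa$. A *probe* consists of a context $c$ and an ordered tuple of $\kappa_c$ distinct elements of $[n]$. A *table* assigns a bit to each probe. The *population* is an arbitrary fixed table $Y$ on the individuals.

In the basic case $\kappa=2$, the entry $Y(\mathrm{show};i,j)$ records whether $i$ would link to $j$ if shown $j$. Unary probes read attribute bits, including the protected attribute. Further contexts can represent slate position, displayed mutual friends, or the no-exposure arm. Larger arities let an answer depend on third parties.

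The platform sees *nodes*, which are pseudonyms in $[n]$. A map $\theta$ from nodes to individuals induces the table
$$Y^\theta(c;v_1,\dots,v_{\kappa_c})=Y(c;\theta(v_1),\dots,\theta(v_{\kappa_c})).$$
We set the right side to $0$ if an individual is repeated.

A *recommender* $\pi$ is an algorithm that makes distinct probes adaptively, using an independent random seed. Its *history* is the sequence of probes and answers. Candidate generation, retraining, Top-$K$ sampling and any fairness controller are all part of $\pi$.

**Assumption 3.1 (Access).**

1. *Pseudonymous deployment.* The recommender runs on $Y^\theta$ for a uniformly random bijection $\theta$, and learns about $\theta$ only through probes.
2. *Bounded load.* In every possible history, each node appears in at most $D$ probes.
3. *Pilot.* Before deployment, the auditor may observe chosen entries of $Y$.

The recommender may be designed with full knowledge of $Y$ and may use unlimited computation.

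**Definition 3.2 (Risk).** A *failure event* $\mathcal B$ is any set of histories, possibly depending on the seed. For a fixed seed, a table is *$\beta$-breakable* if there is a set $U$ of at most $\beta n$ nodes such that rewriting answers to probes that contain a node of $U$ can make the history fall in $\mathcal B$. Define
$$\mathrm{Risk}_\beta(\pi,\mathcal B)=\Pr(Y^\theta\text{ is }\beta\text{-breakable}),$$
where the probability is over $\theta$ and the seed.

Thus $\mathrm{Risk}_0$ is the actual probability of failure in deployment. Failure may refer to a benefit gap, a minimum-effect guardrail, miscalibration, segregation of the final graph, or the worst value of any of these over time. Criteria involving unexposed candidates are covered by adding probes that the recommender's decisions ignore. These probes count toward the load.

**Definition 3.3 (Audit).** A *$\gamma$-audit* probes $Y$, possibly adaptively and at random, and then approves a set of pairs $(\pi,\mathcal B)$. For every population, with probability at least $2/3$, it must approve all pairs with $\mathrm{Risk}_\gamma\le1/10$ and no pair with $\mathrm{Risk}_0\ge 9/10$.

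Some margin $\gamma$ is unavoidable. A pilot with $Q$ probes is likely to miss a random set of $n/(10\kappa Q)$ unusual individuals, and a recommender may react to their presence.

**Goal.** Find the cheapest $\gamma$-audit, and use it to choose a fair recommender of maximum utility.

## 4. Methodology

Fix $\gamma,\delta\in(0,1)$ and set
$$\lambda=\frac\gamma{10},\qquad b=\ln\Big(1+\frac{2^D}{\lambda}\Big),\qquad \beta=\frac\lambda b,\qquad \xi=\exp\Big(-\frac{n\lambda^2}{8b^2}\Big),$$
$$\ell(a)=D\ln\big(4\kappa|\mathcal C|(a+1)^{\kappa-1}\big).$$

### 4.1 Panel Simulation and Certificates

Let $S$ be a set of individuals whose mutual probes have all been observed. The *simulator* runs $\pi$ on $Y^\theta$, where $\theta(1),\dots,\theta(n)$ are independent and uniform on $S$. Write $\widehat{\mathrm{Risk}}$ for risk under this law.

A recommender can often tell the simulator from the real population, for example by counting four-cycles. Simulated failure probabilities alone are therefore not sound certificates. We use a smoothed quantity instead.

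Fix $\pi$, $\mathcal B$ and the seed. Given any map $\theta$, make each node *wild* independently with probability $\lambda/(1+\lambda)$. Answer probes containing a wild node by independent fair coins, and all other probes by $Y^\theta$. Let $Z(\theta)$ be the resulting probability of failure, and define the *score*
$$H(\theta)=-\frac1n\ln Z(\theta).$$
If no possible history fails, then $H\equiv\infty$. Otherwise $Z>0$ everywhere, since all nodes may be wild. For a set $A$ of individuals, let $h(A)$ be the mean of $H(\theta)$ when the coordinates of $\theta$ are independent and uniform on $A$.

**Algorithm 1: Panel audit**

1. Draw a uniformly random set $S$ of $m$ individuals and observe every probe within $S$.
2. Given $(\pi,\mathcal B)$, *flag* each seed for which $h(S)<5\lambda$.
3. Return the certificate $\widehat R(\pi,\mathcal B)=\Pr(\text{the seed is flagged})$.

Only step 1 collects data. It makes at most $\sum_c m^{\kappa_c}$ probes.

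### 4.2 Theory: From One Node to the Whole Deployment

In the next two lemmas the seed is fixed and $H$ is finite. All proofs are in the appendix.

**Lemma 4.1 (The score measures breakability).** If $Y^\theta$ is $\beta$-breakable, then $H(\theta)\le2\lambda$. If $Y^\theta$ is not $\gamma$-breakable, then $H(\theta)\ge8\lambda$.

Write $\star$ for a wild node, and let $A$ be a set of individuals. A *factor over $A$* is specified by a context, an answer bit, one free position, and entries from $A\cup\{\star\}$ in the other positions. It is a function of the entry $x\in A\cup\{\star\}$ in the free position. Its value is $1/2$ if any entry is $\star$, and otherwise the indicator that $Y$ gives the specified answer.

Let $\mathcal F_A$ be the set of products of at most $D$ factors, and let
$$\mathcal U_A=\Big\{\sum_{f\in\mathcal F_A}\alpha_ff:\ \alpha_f\ge0,\ \sum_f\alpha_f\le2^D\Big\}.$$
Neither class depends on the recommender.

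**Lemma 4.2 (One node enters through a mixture).** Fix a node $v$ and assign all other nodes to individuals in $A$. There are $u\in\mathcal U_A$ and a constant $c_0$ such that
$$nH(\theta)=c_0-\ln\big(\lambda+u(\theta(v))\big)\qquad\text{for all }\theta(v)\in A.$$
In particular, changing one coordinate of $\theta$ changes $H$ by at most $b/n$.

Write $\mu_A$ for the average over $A$. For $S\subseteq A$, define
$$\mathrm{dev}(S,A)=\sup_{u\in\mathcal U_A}\big|\mu_S\ln(\lambda+u)-\mu_A\ln(\lambda+u)\big|.$$

**Lemma 4.3 (Uniform deviation).** If $S$ is a uniformly random $i$-element subset of $A$, then
$$\mathbb E\,\mathrm{dev}(S,A)\le3\left(\frac{2^Db^2\,\ell(|A|)}{\lambda\, i}\right)^{1/3}.$$

**Theorem 4.4 (One panel certifies every recommender).** Suppose $m\le n$ and
$$m\ \ge\ \frac{2^{D+15}\,b^2\,\ell(m)}{\lambda^4}+\frac{2b^2\ln(1/\delta)}{\lambda^2}.\tag{1}$$
For every population, with probability at least $1-\delta$ over the panel, all recommenders $\pi$ of load at most $D$ and all failure events $\mathcal B$ simultaneously satisfy
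$$\max\big\{\mathrm{Risk}_\beta,\ \widehat{\mathrm{Risk}}_\beta\big\}-\xi\ \le\ \widehat R\ \le\ \min\big\{\mathrm{Risk}_\gamma,\ \widehat{\mathrm{Risk}}_\gamma\big\}+\xi.\tag{2}$$
In particular, $\mathrm{Risk}_0-\xi\le\widehat R\le\mathrm{Risk}_\gamma+\xi$.

Condition (1) holds for some $m=\tilde O(2^D/\gamma^4)$. Here $\tilde O$ hides polynomial factors in $D$, $\kappa$ and $\ln(|\mathcal C|/(\gamma\delta))$, and nothing that depends on $n$. If $n$ is smaller than this $m$, one can observe the whole population within the same budget.

The left side of (2) makes the certificate sound even if $\beta n$ users later behave arbitrarily. Once $n\ge m/\beta$, this covers any effect of the pilot on the panel members. The right side says that the certificate is large only when $\gamma n$ users could cause failure on the actual population.

Ordinary Monte Carlo runs of the simulator also carry a guarantee. Let $\Phi\in[0,1]$ be any function of the history. Let $\Phi^-$ and $\Phi^+$ be its smallest and largest values over all rewritings of at most $\gamma n$ nodes in the real deployment.

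**Corollary 4.5 (Forecasting any metric).** On the event of Theorem 4.4, for every $\pi$ and $\Phi$,
$$\big|\mathbb E_{\rm sim}\Phi-\mathbb E_{\rm real}\Phi\big|\le\mathbb E_{\rm real}[\Phi^+-\Phi^-]+2\xi.$$

For example, if rewriting one node never changes $\Phi$ by more than $L/n$, the forecast error is at most $2L\gamma+2\xi$.

### 4.3 Fairness-Constrained Optimization

Fix any utility and any fairness constraints, both functions of the history. Let $\mathcal B_w$ be the event that a constraint is violated or the utility is below $w$. Among deterministic recommenders $\pi$ and levels $w$ with $\widehat R(\pi,\mathcal B_w)=0$, choose a pair $(\hat\pi,\hat w)$ with the largest level. There are finitely many histories, so the maximum is attained whenever a feasible pair exists.

**Corollary 4.6 (Optimal control from the pilot).** On the event of Theorem 4.4, suppose that some recommender $\pi^*$ satisfies $\mathrm{Risk}_\gamma(\pi^*,\mathcal B_{w^*})\le1/2$. Then $(\hat\pi,\hat w)$ exists and $\hat w\ge w^*$. With probability at least $1-\xi$, deploying $\hat\pi$ satisfies every constraint and achieves utility at least $w^*$, even if $\beta n$ users behave adversarially.

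The benchmark $\pi^*$ may know the population. It is evaluated on the graph that it would have built itself, so the comparison includes all effects of the feedback loop.

**Remark 4.7 (Popular items and rare links).** A fixed catalog of $I$ items with unlimited popularity can be encoded as $I$ unary contexts, at a pilot cost of $Im$ probes.

If the recommender stops probing a node after $\Delta$ positive answers, where $1\le\Delta\le D/2$, then $2^D$ can be replaced throughout by $(eD/\Delta)^\Delta$. To see this, give the wild coins bias $\Delta/D$. The upper-bound proofs use $2^{-D}$ only as a lower bound on the coin probability of one node's answers, which is now at least $(\Delta/(eD))^\Delta$.

### 4.4 Optimality of the Pilot

Taking $\delta=1/3$ and approving when $\widehat R\le1/2$ gives a $\gamma$-audit. With one dyadic context and at most $D$ attribute bits, it makes $\tilde O(4^D/\gamma^8)$ probes, and each panel member appears in $\tilde O(2^D/\gamma^4)$ of them.

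**Theorem 4.8 (Lower bounds).** Let $D\ge10$, with $D-1$ unary contexts and one context of arity $\kappa$.

1. *Total cost.* Let $n\ge100\kappa\,2^{\kappa D}$ and $\gamma\le1/(50\kappa)$. Every $\gamma$-audit needs more than $2^{\kappa(D-1)}/10$ probes. This holds even if it must judge only one pair $(\pi,\mathcal B)$, known in advance.
2. *Cost per user.* Let $\kappa=2$, $n\ge4^D$ and $\gamma\le1/(128D)$. A $\gamma$-audit in which each individual appears in at most $k$ probes needs at least $(2^{D-2}/k)^D$ individuals.
3. *Uniform exploration.* Let $\kappa=2$, $\gamma\le1/200$ and $k\le2^{2D/3-5}$. For all sufficiently large $n$, no $\gamma$-audit can be based on all attributes together with $k$ uniformly random exposures for every individual. This holds even for one friend-of-friend recommender whose gap in acceptance rates between two groups is either $0$ or $1$.

Part 1 matches the exponent $\kappa D$ of Algorithm 1 for every fixed arity. By part 2, an audit of total cost $2^{O(D)}$ must give some user $\Omega(2^D)$ probes. Auditing all recommenders through trial deployments of load $D$ requires $2^{\Omega(D^2)}$ users. Part 3 shows that known, positive exposure probabilities for every dyad do not suffice to forecast deployment.

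## 5. Conclusion and Future Work

Up to the influence of a small fraction of users, the behavior of every adaptive recommender of load $D$ is determined by one panel of about $2^D$ users. This permits certification and fairness-constrained optimization before deployment, at an optimal cost in $D$.

The result is information-theoretic. The simulator is cheap to run, but we give no efficient algorithm for the certificate or the optimizer. The constants are large, and we have not determined the best exponent of $1/\gamma$. Every attribute or informative arrival used by the recommender must be charged to the load. By Theorem 4.8, recommenders that learn a great deal about each user can be audited cheaply only under further assumptions. Finally, answers may depend on the evolving graph only through contexts and tuples that the pilot can reproduce. Extending the theory to hidden preferences that spread by contagion remains open.

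## Impact Statement

These results may help platforms detect unfair outcomes before users experience them. Panels concentrate the burden of experimentation on a few people, which calls for consent and compensation. A certificate should not be relied on when Assumption 3.1 fails.

## References

- Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.*
- Borgs, C., Chayes, J., Lovász, L., Sós, V., and Vesztergombi, K. (2008). Convergent sequences of dense graphs I. *Adv. Math.*
- Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.*
- D'Amour, A., et al. (2020). Fairness is not static. *FAT\**.
- Dwork, C., Hays, C., Immorlica, N., Perdomo, J., and Tankala, P. (2024). From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. arXiv:2411.17582.
- Goldreich, O. and Trevisan, L. (2003). Three theorems regarding testing graph properties. *Random Struct. Algorithms.*
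- Green, A. and Shalizi, C. (2022). Bootstrapping exchangeable random graphs. *Electron. J. Stat.*
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA.*
- Kearns, M., Mansour, Y., and Ng, A. (1999). Approximate planning in large POMDPs via reusable trajectories. *NIPS.*
- Levine, A. and Feizi, S. (2020). Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI.*
- Li, J. and Barron, A. (1999). Mixture density estimation. *NIPS.*
- Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM.*
- Li, S. and Zou, D. (2026). COPF: An online framework for deployment-stable counterfactual fairness in evolving graphs. arXiv:2606.00700.
- MacWilliams, F. and Sloane, N. (1977). *The Theory of Error-Correcting Codes.*
- Mishler, A. and Dalmasso, N. (2022). Fair when trained, unfair when deployed. arXiv:2202.05049.
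- Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML.*
- Perez, M., Romero, R., Lijffijt, J., and Laclau, C. (2026). How predicted links influence network evolution. arXiv:2603.03945.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR.*

# Appendix

**Appendix roadmap.** Appendix A states the standard tools. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A. Standard Tools

**(A1) Bounded differences** (Azuma, 1967). Let $X$ be one of the following:

- a function of $k$ independent variables that changes by at most $c$ when one variable changes;
- a function of a uniform permutation of $[k]$ that changes by at most $c$ under a transposition;
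- a function of a uniform $k$-element subset that changes by at most $c$ when one element is exchanged.

Revealing the $k$ values in order gives a martingale with increments at most $c$ in absolute value. Hence each of $\Pr(X\ge\mathbb EX+t)$ and $\Pr(X\le\mathbb EX-t)$ is at most $\exp(-t^2/(2kc^2))$.

**(A2) Sampling without replacement** (Hoeffding, 1963). Let $S$ be a uniform $i$-element subset of $A$. If $g$ takes values in an interval of length $b$, then $\mathbb E e^{t(\mu_Sg-\mu_Ag)}\le e^{t^2b^2/(8i)}$ for all real $t$. For a finite family $\mathcal G$ of such functions, this gives
$$\mathbb E\max_{g\in\mathcal G}|\mu_Sg-\mu_Ag|\le b\sqrt{\ln(2|\mathcal G|)/(2i)}.$$

**(A3) Codes** (MacWilliams and Sloane, 1977). A Hamming ball of radius $N/10$ in $\{0,1\}^N$ has at most $2^{0.47N}$ points. By the Gilbert–Varshamov bound, some binary linear code has dimension at least $N/2$ and distance greater than $N/10$. Its dual $\mathcal K$ has at most $2^{N/2}$ words, and any $\lfloor N/10\rfloor$ coordinates of a uniform word of $\mathcal K$ are independent fair bits.

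## B. Proofs Supporting Secs. 4.2 and 4.3

**Proof of Lemma 4.1.** Suppose rewriting a set $U$ with $|U|\le\beta n$ produces a failing history $y$. The wild set equals $U$ with probability $\lambda^{|U|}(1+\lambda)^{-n}$. At most $D|U|$ probes of $y$ contain a node of $U$, so the coins then reproduce $y$ with probability at least $2^{-D|U|}$. Hence
$$Z(\theta)\ge(\lambda2^{-D})^{\beta n}e^{-\lambda n},\qquad H(\theta)\le\beta b+\lambda=2\lambda.$$

If $Y^\theta$ is not $\gamma$-breakable, failure requires the number $W$ of wild nodes to exceed $\gamma n$. Therefore
$$Z(\theta)\le e^{-\gamma n}\,\mathbb Ee^W\le e^{-\gamma n}\big(1+(e-1)\lambda\big)^n\le e^{-8\lambda n}.\qquad\square$$

**Proof of Lemma 4.2.** With the seed fixed, $\pi$ is a decision tree whose leaves are histories. Let $z$ be obtained from $\theta$ by writing $\star$ at the wild nodes.

Given $z$, the probability of reaching a leaf $y$ is a product with one term for each probe in $y$. The term is $1/2$ if the probe contains a wild node, and otherwise the indicator that the table gives the answer recorded in $y$. This holds despite adaptivity, because the leaf fixes the probes and they are distinct.

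Fix $y$ and the coordinates of $z$ other than $v$. The terms containing $v$ multiply to $f(z(v))$ for some $f\in\mathcal F_A$. The remaining terms do not depend on $z(v)$. Summing over failing leaves and averaging over wild sets gives
$$Z(\theta)=\sum_{f\in\mathcal F_A}a_f\big(f(\theta(v))+\lambda f(\star)\big),$$
with coefficients $a_f\ge0$ that do not depend on $\theta(v)$ and are not all zero.

Put $a=\sum_fa_ff(\star)>0$ and $u=\sum_f(a_f/a)f$. Every $f\in\mathcal F_A$ has $f(\star)\ge2^{-D}$, so $\sum_fa_f/a\le2^D$ and $u\in\mathcal U_A$. We obtain $Z(\theta)=a(\lambda+u(\theta(v)))$, which is the claimed form.

Finally, $0\le u\le2^D$, so $\ln(\lambda+u)$ lies in an interval of length $b$. Taking $A=[n]$ gives the last assertion. $\square$

**Proof of Lemma 4.3.** Write $\ell=\ell(|A|)$. There are at most $J=2\kappa|\mathcal C|(|A|+1)^{\kappa-1}$ factors, so $|\mathcal F_A\cup\{0\}|\le(J+2)^D\le e^\ell$. For an integer $s\ge1$, let
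$$\mathcal G=\Big\{\ln\Big(\lambda+\frac{2^D}s\sum_{j=1}^sf_j\Big):\ f_1,\dots,f_s\in\mathcal F_A\cup\{0\}\Big\}.$$
Then $|\mathcal G|\le e^{s\ell}$, and every member takes values in an interval of length $b$.

Take $u=\sum_f\alpha_ff\in\mathcal U_A$. Draw $f_1,\dots,f_s$ independently, choosing $f$ with probability $\alpha_f/2^D$ and the zero function with the remaining probability. Put $\tilde u=(2^D/s)\sum_jf_j$. Since $0\le f_j\le1$, at every point
$$\mathbb E\tilde u=u,\qquad\operatorname{Var}\tilde u\le2^Du/s.$$
By Jensen's inequality and $\ln t\le t-1$,
$$0\le\mathbb E\ln\frac{\lambda+u}{\lambda+\tilde u}\le\mathbb E\frac{u-\tilde u}{\lambda+\tilde u}=\mathbb E\frac{(u-\tilde u)^2}{(\lambda+u)(\lambda+\tilde u)}\le\frac{2^D}{s\lambda}.$$
The equality subtracts the mean-zero term $(u-\tilde u)/(\lambda+u)$.

Thus $\ln(\lambda+u)$ is a convex combination of members of $\mathcal G$ plus a function with values in $[0,2^D/(s\lambda)]$. By (A2),
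$$\mathbb E\,\mathrm{dev}(S,A)\le\frac{2^D}{s\lambda}+b\sqrt{\frac{s\ell}{i}}.$$

Let $\eta=(2^Db^2\ell/(\lambda i))^{1/3}$. If $\eta\ge b$, the lemma follows from $\mathrm{dev}\le b$. Otherwise $\eta<b\le2^D/\lambda$, so $s=\lceil2^D/(\lambda\eta)\rceil$ is at most $2^{D+1}/(\lambda\eta)$. With this choice the bound is at most $\eta+\sqrt2\,\eta\le3\eta$. $\square$

**Proof of Theorem 4.4.** Let $h_{\rm real}$ be the mean of $H(\theta)$ for a uniform bijection $\theta$. Define
$$\Gamma(S)=\max|h(S)-h_{\rm real}|,$$
where the maximum ranges over all deterministic recommenders of load at most $D$ and all failure events with finite score. Put $\eta_0=(2^Db^2\ell(m)/(\lambda m))^{1/3}$. By (1), $\eta_0\le\lambda/32$.

*Step 1: from a bijection to independent draws.* Let $\theta$ be a uniform bijection, and let $x_1,\dots,x_n$ be independent uniform individuals, independent of $\theta$. Set
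$$\theta^{(i)}=(x_1,\dots,x_i,\theta(i+1),\dots,\theta(n)).$$
The maps $\theta^{(i-1)}$ and $\theta^{(i)}$ differ only at node $i$. Condition on their common coordinates. Then $x_i$ is uniform on $[n]$, while $\theta(i)$ is uniform on $S_i=[n]\setminus\{\theta(i+1),\dots,\theta(n)\}$. By Lemma 4.2,
$$\big|\mathbb EH(\theta^{(i-1)})-\mathbb EH(\theta^{(i)})\big|\le\frac1n\,\mathbb E\,\mathrm{dev}(S_i,[n]).$$

The set $S_i$ is a uniform $i$-element subset. We apply Lemma 4.3, the bound $\sum_{i\le n}i^{-1/3}\le\frac32n^{2/3}$, and the fact that $\ell(a)/a$ is decreasing. For every recommender and event, this gives
$$|h_{\rm real}-h([n])|\le\tfrac92\,\eta_0.$$

*Step 2: from the population to the panel.* Let $A'\subseteq A$. Replacing the $n$ independent coordinates one at a time and applying Lemma 4.2 gives
$$|h(A')-h(A)|\le\mathrm{dev}(A',A)$$
for all recommenders and events together.

Order the individuals uniformly at random, and let $A_j$ consist of the first $\min\{2^jm,n\}$. We may take $S=A_0$. Given $A_{j+1}$, the set $A_j$ is a uniform subset of its size. Also $\ell(2^{j+1}m)\le(j+2)\ell(m)$. Hence Lemma 4.3 gives
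$$\sum_{j:\,2^jm<n}\mathbb E\,\mathrm{dev}(A_j,A_{j+1})\le3\eta_0\sum_{j\ge0}\big((j+2)2^{-j}\big)^{1/3}\le27\eta_0.$$
For the last inequality, put $q=2^{-1/3}$. Jensen's inequality bounds the series by $(1-q)^{-1}(2+q/(1-q))^{1/3}<9$. Together with Step 1, this shows $\mathbb E\,\Gamma(S)\le32\eta_0\le\lambda$.

*Step 3: concentration over the panel.* Exchange one member of $S$ for another individual. Under the coupling that makes the same exchange in $\theta$, the expected number of changed coordinates is $n/m$. By Lemma 4.2, each $h(S)$ changes by at most $b/m$, and so does $\Gamma(S)$. By (A1) and (1),
$$\Pr(\Gamma(S)>2\lambda)\le\exp\big(-m\lambda^2/(2b^2)\big)\le\delta.$$
Fix a panel with $\Gamma(S)\le2\lambda$.

*Step 4: from scores to risks.* Fix $\pi$, $\mathcal B$ and a seed. If no history fails, the seed is unflagged and no table is breakable. Otherwise $H$ changes by at most $b/n$ per coordinate and $2b/n$ per transposition. By (A1), in both the real deployment and the simulator, a deviation of at least $\lambda$ from the mean in a given direction has probability at most $\xi$.

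- If the seed is unflagged, the mean of $H$ is at least $3\lambda$ under both laws. By Lemma 4.1, the table is $\beta$-breakable with probability at most $\xi$.
- If the seed is flagged, the mean of $H$ is less than $7\lambda$ under both laws. By Lemma 4.1, the table is $\gamma$-breakable with probability at least $1-\xi$.

Averaging over seeds gives $\mathrm{Risk}_\beta\le\widehat R+\xi$ and $\mathrm{Risk}_\gamma\ge\widehat R-\xi$, and likewise for the simulator. $\square$

**Proof of Corollary 4.5.** By (2), $\widehat{\mathrm{Risk}}_0\le\mathrm{Risk}_\gamma+2\xi$ for every event. Applying this to $\{\Phi>t\}$ and $\{\Phi\le t\}$ gives
$$\Pr\nolimits_{\rm real}(\Phi^->t)-2\xi\le\Pr\nolimits_{\rm sim}(\Phi>t)\le\Pr\nolimits_{\rm real}(\Phi^+>t)+2\xi.$$
Integrate over $t\in[0,1]$ and use $\Phi^-\le\Phi\le\Phi^+$. $\square$

**Proof of Corollary 4.6.** Condition (1) and $n\ge m$ imply $\xi<1/10$. Hence $\widehat R(\pi^*,\mathcal B_{w^*})\le1/2+\xi<1$, so some seed is unflagged. Fixing that seed gives a deterministic recommender with certificate $0$ at level $w^*$. Therefore $\hat w\ge w^*$. The left side of (2) gives $\mathrm{Risk}_\beta(\hat\pi,\mathcal B_{\hat w})\le\xi$. $\square$

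## C. Proofs Supporting Sec. 4.4

Each part of Theorem 4.8 uses two distributions over triples $(Y,\pi,\mathcal B)$. Under the *safe* law, deployment is $\gamma$-breakable with overall probability at most $1/200$. Under the *unsafe* law, it fails with overall probability at least $199/200$.

By Markov's inequality, $\mathrm{Risk}_\gamma\le1/10$ with probability at least $19/20$ under the safe law. Likewise, $\mathrm{Risk}_0\ge9/10$ with probability at least $19/20$ under the unsafe law. A $\gamma$-audit therefore approves $(\pi,\mathcal B)$ with probabilities differing by at least $1/3-1/10>1/5$. It follows that

$$(\ast)\quad\text{the two joint laws of the pilot's view and }(\pi,\mathcal B)\text{ are more than }1/5\text{ apart in total variation.}$$

In all three constructions, the individuals have independent, identically distributed characteristics, given the global parameters. The same then holds for the nodes.

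**Proof of part 1.** Give each individual a uniform label in $\{0,1\}^{D-1}$, readable by the unary probes. There are $N=2^{\kappa(D-1)}\ge512$ ordered $\kappa$-tuples of labels, which we call cells. A word $B\in\{0,1\}^N$ answers each probe of the remaining context according to its cell. Under the safe law, $B$ is uniform on the code $\mathcal K$ of (A3). Under the unsafe law, it is uniform on $\{0,1\}^N$.

The recommender reads all labels and probes $T=\lfloor n/\kappa\rfloor\ge100N$ fixed disjoint tuples of nodes. Its load is at most $D$. Failure means that every word of $\mathcal K$ disagrees with at least $T/20$ of these answers, at the labels read. In other words, the best model in $\mathcal K$ has training error at least 5%.

Under the safe law, a coalition affects at most $\gamma n<T/20$ tuples, so it cannot cause failure.

Under the unsafe law, $B$ is within distance $N/10$ of $\mathcal K$ with probability at most $2^{-0.03N}$. Suppose it is not. The $T$ probed cells are independent and uniform. By Hoeffding's inequality and a union bound, the probability of avoiding failure is at most $2^{N/2}e^{-T/200}\le e^{-0.15N}$. The two error terms sum to less than $1/200$.

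Now reveal all labels to a pilot that makes at most $N/10$ probes. By (A3), each newly queried cell returns an independent fair bit under both laws. This contradicts $(\ast)$. $\square$

**Proof of part 2.** Let $M=2^{D-1}$ and $G=\lfloor M/D\rfloor$. We may assume $k\le M$. Choose a uniformly random family $\mathcal J$ of $G$ disjoint $D$-element subsets of $[M]$.

Each individual $i$ has a uniform readable label $z(i)\in[M]$ and an independent taste vector $x(i)\in\{0,1\}^M$. Set $Y(\mathrm{show};i,j)=x(i)_{z(j)}$. Under the unsafe law, taste vectors are uniform. Under the safe law, they are uniform subject to having even parity on every set in $\mathcal J$.

The recommender $\pi_{\mathcal J}$ reads the labels of the last $\lceil n/2\rceil$ nodes. Put $t=\lfloor n/(4M)\rfloor$. For each set in $\mathcal J$, it forms as many disjoint bundles of these nodes as possible, up to $t$, where a bundle contains one node of each label in the set. It shows each bundle to a different node from the first half, and predicts the last answer to be the parity of the previous $D-1$. Its load is at most $D$. Failure means fewer than $\frac34Gt$ correct predictions. Note that $n/(16D)\le Gt\le n/(4D)$.

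By the Chernoff bound, every label occurs at least $t$ times among the nodes read, except with probability $Me^{-n/(16M)}<1/200$. Suppose this holds under the safe law. Each coalition member can reduce the number of bundles by at most one and spoil at most one prediction. At least $Gt-2\gamma n\ge\frac34Gt$ predictions therefore remain correct.

Under the unsafe law, predictions are correct independently with probability $1/2$. Failure is avoided with probability at most $e^{-Gt/8}<1/200$.

Reveal all labels to a pilot that involves at most $Q$ individuals. The two experiments can be coupled, with the same $\mathcal J$, to agree until the pilot requests all $D$ coordinates of some set in $\mathcal J$ from one taste vector. Under the unsafe law its requests are independent of $\mathcal J$, and it requests at most $k$ coordinates per individual. The coupling thus fails with probability at most
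$$QG\binom kD\Big/\binom MD\le QG(k/M)^D.$$
By $(\ast)$, $Q\ge(M/k)^D/(5G)\ge(2^{D-2}/k)^D$. $\square$

**Proof of part 3.** Give each individual a uniform readable *niche* in $\{0,1\}^{D-4}$, whose first bit is the protected group. Let $M=2^{D-4}$. Each individual also has an independent hidden uniform sign $s_i\in\{\pm1\}$.

Individual $i$ accepts $j$ exactly when they share a niche and $s_is_j=\sigma_a$, where $a$ is their group. Set $\sigma_0=1$. Set $\sigma_1=1$ under the safe law and $\sigma_1=-1$ under the unsafe law.

The recommender reads all niches, lists each niche in node order, and shows every node its successor. Whenever links $u\to u'$ and $u'\to u''$ both form, it shows $u''$ to $u$. Its load is at most $D$. Failure means that the acceptance rates of these friend-of-friend exposures differ between the groups by more than $1/2$, or that a group receives none.

Along each list, the first-round answers are independent fair bits. Each group therefore receives at least $(n/2-M)/4$ friend-of-friend exposures in expectation. One node changes this count by a bounded amount. By (A1), for large $n$ both counts are at least $n/10$ with probability at least $199/200$. Suppose they are.

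Every such exposure has $s_us_{u''}=\sigma_a^2=1$. Under the unsafe law, the acceptance rates are therefore $1$ and $0$. Under the safe law, both are $1$.

Consider a coalition under the safe law. Each member destroys at most five of the original consecutive triples: three that contain it, and two by entering a list. Each member also lies in at most three of the resulting triples, and only those triples can lead to rejection. Both acceptance rates remain at least $1-3\gamma/(0.1-5\gamma)\ge0.8$, so the coalition cannot cause failure.

In the pilot, any $j$ specified ordered pairs are all probed with probability at most $(k/(n-1))^j$. There are at most $(n-1)^j/(2j)$ undirected cycles of length $j\ge3$, and each lies within one niche with probability $M^{1-j}$. Since $k\le M^{2/3}/4$, the probability that the probed pairs contain a cycle within a niche is at most
$$M\sum_{j\ge3}\frac{(2k/M)^j}{2j}\le\frac{8k^3}{3M^2}\le\frac1{24}.$$

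Otherwise, the probed pairs within niches form a forest. Two-color it, and flip the signs of the group-1 individuals in one color class. This preserves the distribution of the signs and turns the pilot's answers under one law into its answers under the other. The total variation distance is thus at most $1/24$, contradicting $(\ast)$. $\square$
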